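# How hard is it to find the best projection for a nearest neighbor query?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hinneburg, Aggarwal and Keim proposed that a high dimensional nearest neighbor query should first select the projection that a quality criterion rates best for the query point, and then search in that projection. They gave a heuristic. We give randomized indexes with worst-case guarantees for every criterion that is a function of the $n$ projected distances. The answer is optimal after a small perturbation of these distances.

Consider orthogonal projections of Euclidean $\mathbb R^d$ that discard $k$ directions. Allow each distance to change by a fixed positive fraction of itself plus $\tau\ge 1/n$ times the unprojected distance. An index of size $n^{O(\min\{k,\,1/\tau^2\})}$ then answers queries in time polylogarithmic in $n$. Both bounds omit factors polynomial in $d$ and in the logarithm of the distance range. For black-box criteria we prove that this exponent is optimal up to a constant factor, provided it is at most $n^{1/4}$ and $d$ exceeds it by a factor $\log n$. Construction takes polynomial time when the accuracy is fixed and $k$ or $d-k$ is bounded. In general it needs exponentially many evaluations of the criterion.

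For axes-parallel projections of data in $[0,1]^d$ that keep a constant fraction of the dimensions, we allow constant additive error in the normalized distances. We obtain polynomial construction time and query time $O(d)$. If the fraction may tend to zero, polynomial size is impossible for black-box criteria.

**Keywords:** Nearest Neighbor Search, Query-dependent Projections, High-dimensional Data, Lower Bounds

## 1 Introduction

In high dimensional data, the distances from a query to the database can be almost equal, so that the closest point says little [3]. Hinneburg, Aggarwal and Keim [13] argued that the relevant features depend on the query and should be selected as part of the search. Given a database $D=\{x_1,\dots,x_n\}\subset\mathbb R^d$ and a query $q$, their *generalized nearest neighbor problem* asks for

$$P_{best}\in\arg\max_P\ C\big(\|P(x_1-q)\|,\dots,\|P(x_n-q)\|\big)\tag{1}$$

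and for the point closest to $q$ under $P_{best}$. Here $P$ ranges over projections and $C$ is a quality criterion. Their definition lets the criterion depend on $P$ and $q$ in any way. The criterion they develop, which looks for two peaks in the distance distribution, has the form (1). So do the relative contrast, the radius of a projected cluster, and the label purity of the closest points.

The search space is infinite, or exponential for axes-parallel projections, and nothing is assumed about $C$. In [13] it is explored by genetic and greedy search, with a database scan for each evaluation. We ask whether an index can do the whole job, including the choice of the projection.

For one fixed Euclidean metric, $(1+\varepsilon)$-approximate search is possible with polynomial space and polylogarithmic query time, and the space exponent is about $1/\varepsilon^2$ [10, 14]. If the user *supplies* a projection with a $k$-dimensional kernel, the query is a $k$-flat. Andoni et al. [1] handle $k=1$ in time about $\sqrt n$, and the query exponent of Mulzer et al. [15] exceeds $k/(k+1)$.

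Indexes that *choose* a subspace are known for particular objectives. Har-Peled and Mahabadi [11] drop coordinates so as to bring one neighbor close. Har-Peled, Indyk and Mahabadi [9] find an approximately nearest flat spanned by $k$ data points in time about $n^{k-1}$. These results have purely relative error, so ours do not subsume them. Without an index, there are approximation algorithms for projected clusters [16], for fitting flats [12], and for optimizing stable functions of a mixture of columns [6]. We know of no earlier index with a guarantee for general criteria.

In this paper we construct such indexes. Since $C$ may be discontinuous, we measure the error in its arguments. Table 1 lists the results, and the theorems give the parameter ranges.

| Projections | Error allowed in a distance $f_i$ | Index size | Black-box lower bound |
|---|---|---|---|
| orthogonal, any rank | $\tau\Vert x_i-q\Vert$ | $n^{O(1/\tau^2)}$ | $n^{\Omega(1/\tau^2)}$ if $k\ge1/\tau^2$ |
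| orthogonal, kernel of dimension $k$ | $\varepsilon f_i+\tau\Vert x_i-q\Vert$, $\varepsilon>0$ fixed | $n^{O(\min\{k,1/\tau^2\})}$ | $n^{\Omega(\min\{k,1/\tau^2\})}$ |
| $\gamma d$ coordinates of $[0,1]^d$ | $\tau$ (normalized distances) | $n^{\mathrm{poly}(1/(\gamma\tau))}$ | $n^{\Omega(\log(1/\gamma))}$ |

*Table 1: Size of an index with query time polylogarithmic in $n$*

The first row is perhaps the most surprising. Solving (1) for one query can require exponentially many evaluations of $C$. Nevertheless, the answers to all queries fit into a table whose exponent has the same order as that of ordinary approximate search. The reason is that, up to rotation, a database can look in only polynomially many ways from a query point.

Our results concern worst-case complexity. The constants in the exponents are large, and we make no claim of practical efficiency.

## 2 The Database as Seen from a Query Point

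### 2.1 Theoretical Considerations

Table 2 collects the notation. We use a real RAM with rounding and assume $n\ge2$. In the Euclidean results a query satisfies $1\le \operatorname{dist}(q,D)\le\Delta$, where $\Delta\ge2$. The $n$ queries in $D$ itself can be tabulated separately. Success probabilities refer to an arbitrary fixed query, and construction times are expected times.

| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert$ | Euclidean norm, or the corresponding operator norm |
| $d'$, $k=d-d'$ | rank and kernel dimension of the projections, $1\le k<d$ |
| $f_i(P,q)$, $f(P,q)$ | the distance $\Vert P(x_i-q)\Vert$, and the vector of all $n$ of them |
| $\operatorname{aff}B$ | affine hull of $B$ |
| $\Vert w\Vert_U$ | $\max_{u\in U}\lvert\langle u,w\rangle\rvert$ |
| $O^*(\cdot)$ | omits a factor $(d\log\Delta)^{O(1)}$ |

*Table 2: Notation*

We use one known data structure.

**Theorem 2.1** *For $N$ points in Euclidean $\mathbb R^d$ one can build a structure in time $(dN)^{O(1)}$ that answers a query in time $(d\log N)^{O(1)}$. With probability $0.99$ it returns a point at most twice as far from the query as the nearest one.*

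**Proof:** See [10]. ■

The next theorem says that every direction can be reached from a short list by an orthogonal map that hardly moves a prescribed set of vectors.

**Theorem 2.2** *Let $U$ be a set of $N$ unit vectors in $\mathbb R^d$ and let $0<\eta\le1/2$. There are a set $E$ of $(N/\eta)^{O(1/\eta^2)}$ unit vectors and a structure of size $d^{O(1)}(N/\eta)^{O(1/\eta^2)}$ with the following property. Given a unit vector $e$, it finds with probability $0.99$ a vector $e'\in E$ and an orthogonal matrix $R$ such that*

$$Re'=e,\qquad \|Ru-u\|\le\eta\quad\text{for all }u\in U.$$

*The query time is $(d\log(2N)/\eta)^{O(1)}$. For fixed $\eta$, the construction takes polynomial time.*

We first give a sufficient condition for the existence of $R$.

**Lemma 2.3** *Let $e,e'$ be unit vectors. Suppose that $\|\varphi\|\le1$, $\|\varphi\|_U\le\alpha$, $\kappa=\langle\varphi,e\rangle>0$ and $\|e-e'\|_U\le\alpha\kappa$. From $e,e',\varphi$ one can compute an orthogonal $R$ with $Re'=e$ and $\|Ru-u\|\le4\alpha$ for all $u\in U$.*

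**Proof:** Put $w=e-e'$. If $\|w\|\ge\kappa$, take the reflection in $w^\perp$. It moves $u$ by $2|\langle u,w\rangle|/\|w\|\le2\alpha$.

Otherwise put $m=e+e'$. Then $m\perp w$ and $\langle\varphi,m\rangle=2\kappa-\langle\varphi,w\rangle\ge\kappa$. The skew-symmetric matrix

$$A=\frac{w\varphi^T-\varphi w^T}{\langle\varphi,m\rangle}$$

satisfies $Am=w$ and $\|Au\|\le2\alpha$ for $u\in U$. Its Cayley transform $R=(I-A)^{-1}(I+A)$ is orthogonal, and $Am=w$ is equivalent to $Re'=e$. Finally, $R-I=2(I-A)^{-1}A$ and $\|(I-A)^{-1}\|\le1$. ■

**Proof of Theorem 2.2:** We obtain the bound $24\eta$ and then rescale $\eta$. Let $T=\lceil\eta^{-2}\rceil$.

*Finding a correlated vector.* We use random hyperplanes as in [5] and tabulation as in [14]. A random hyperplane through the origin separates two vectors with probability equal to their angle divided by $\pi$. Draw $O(\eta^{-2}\log(N/\eta))$ hyperplanes. By Hoeffding's inequality, the sign pattern of a fixed $w\ne0$ estimates its angles to all of $U$ within $\eta/2$, except with probability $1/(200T)$. For each pattern, store the vector of $U$ with the largest estimated absolute cosine. One lookup then gives $u\in U$ with

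$$|\langle u,w\rangle|\ge\|w\|_U-\eta\|w\|.$$

We keep $2T$ independent tables and use each at most once per query.

*Greedy approximation.* We run the orthogonal greedy algorithm. The recurrence below comes from its standard analysis [7]. For $t=0,\dots,2T-1$, let $w_t$ be the component of $e$ orthogonal to $u_0,\dots,u_{t-1}$, and let $u_t$ be the table's answer for $w_t$. Put

$$b_t=\|w_t\|^2,\qquad \beta_t=\max\{|\langle u_t,w_t\rangle|,\ \eta\|w_t\|\},\qquad \varphi_t=\eta w_t/\beta_t.$$

If $w_t=0$, put $\beta_t=0$ and stop. We have $\|w_t\|_U\le2\beta_t$. Thus

$$\|\varphi_t\|\le1,\qquad\|\varphi_t\|_U\le2\eta,\qquad\langle\varphi_t,e\rangle=\eta b_t/\beta_t.$$

Let $\varphi$ be the $\varphi_t$ with the largest inner product with $e$, and call this product $\kappa$. Since $\beta_0\le1$, we have $\kappa\ge\eta$.

We claim that $\beta_t\le\eta\kappa$ for some $t$. This is clear if some $w_t=0$. It also holds if some $\beta_t=\eta\|w_t\|>0$, because then $\kappa\ge\|w_t\|$. In the remaining case,

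$$b_{t+1}\le b_t-\beta_t^2\le b_t-\eta^2b_t^2/\kappa^2 .$$

Hence $1/b_{t+1}\ge1/b_t+\eta^2/\kappa^2$ for $t<T$, and so $b_T\le\kappa^2$. It follows that $\sum_{t=T}^{2T-1}\beta_t^2\le\kappa^2$, which proves the claim.

*The list $E$.* For every $J\subset U$ with $|J|\le2T$, fix a unit vector $g_J\perp J$ that minimizes $\|g_J\|_U$ up to an additive $\eta$. Put $g_J=0$ if $J$ spans $\mathbb R^d$. If $\dim J^\perp$ exceeds a large constant times $\eta^{-2}\log(2N)$, a random unit vector works with probability at least $1/2$. Otherwise we search an $\eta$-net.

Take $t$ as in the claim and $J=\{u_0,\dots,u_{t-1}\}$. The vector $e-w_t+\|w_t\|g_J$ has length one and lies in $\operatorname{span}(J,g_J)$. Round its coordinates, in a fixed orthonormal basis of this span, to multiples of $\eta^2/\sqrt{2T+1}$, and normalize. This moves it by at most $\eta^2$. Call the result $e'$, and let $E$ consist of the $(N/\eta)^{O(T)}$ possible results.

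Since $w_t\perp J$, we have $\|w_t\|\,\|g_J\|_U\le\|w_t\|_U+\eta\|w_t\|$. Therefore

$$\|e-e'\|_U\le2\|w_t\|_U+\eta\|w_t\|+\eta^2\le5\beta_t+\eta\kappa\le6\eta\kappa .$$

Apply Lemma 2.3 with $\alpha=6\eta$. ■

**Corollary 2.4** *For every database and $0<\eta\le1/2$ there is a set of $(n/\eta)^{O(1/\eta^2)}\log\Delta$ points with the following property. For every query $q$, some point $q'$ of the set and some orthogonal $R$ satisfy*

$$\|R(x_i-q')-(x_i-q)\|\le5\eta\|x_i-q\|\quad\text{for all }i.$$

*They are found with one call to each of Theorems 2.1 and 2.2.*

**Proof:** Let $U$ consist of the normalized differences of distinct data points. Find a 2-approximate nearest neighbor $a\in D$, and write $q=a+he$ with $\|e\|=1$. Round $h$ down to a power $h'$ of $1+\eta$. Obtain $e'$ and $R$ from Theorem 2.2, and put $q'=a+h'e'$. The vector to be bounded equals $(R-I)(x_i-a)+(h-h')e$. Now use $h\le2\|x_i-q\|$ and $\|x_i-a\|\le3\|x_i-q\|$. ■

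### 2.2 Flats and Their Supporting Points

The distance $f_i(P,q)$ is the distance from $x_i$ to the $k$-flat $q+\ker P$. It may be far smaller than $\|x_i-q\|$. To preserve such small distances, we describe a flat by a few data points.

**Theorem 2.5** *For every $k$-flat $Q$ there is a set $B\subset D$ of at most $4(k+1)$ points with*

$$\operatorname{dist}(x_i,\operatorname{aff}B)\le3\operatorname{dist}(x_i,Q)\quad\text{for all }i.$$

We call $B$ a *support* of $Q$. Lemma 3.3 of [15] uses $k+1$ points and loses a factor $2k+1$ in the largest distance. The constant factor here is what will make our exponent linear in $k$. The proof combines the determinant argument for volumetric spanners [4] with a greedy core-set argument in the style of [2].

**Proof:** Let $y_i$ be the point of $Q$ closest to $x_i$. Replace $Q$ by the affine hull of the $y_i$, and put $K=\dim Q+1$. Fix $\delta>0$ and let $r_i=\|x_i-y_i\|+\delta$. There are finitely many sets $B$, so it suffices to obtain the bound $3r_i$ for every $\delta$.

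In affine coordinates on $Q$, the vectors $v_i=(1,y_i)/r_i$ span $\mathbb R^K$. Choose a multiset $B_0$ of $2K$ indices that maximizes the determinant of $M=\sum_{j\in B_0}v_jv_j^T$. Adding $v_i$ multiplies this determinant by $1+\ell$, where $\ell=v_i^TM^{-1}v_i$ is the leverage of $v_i$. In the enlarged multiset the $2K+1$ leverages sum to $K$. Removing the vector of smallest leverage therefore multiplies the determinant by more than $1/2$. Maximality gives $\ell\le1$.

Thus $v_i=\sum_{j\in B_0}\lambda_jv_j$, where $\lambda_j=v_j^TM^{-1}v_i$ and $\sum\lambda_j^2=\ell\le1$. By Cauchy–Schwarz, every affine map $S:Q\to\mathbb R^d$ satisfies

$$\frac{\|Sy_i\|^2}{r_i^2}\le\sum_{j\in B_0}\frac{\|Sy_j\|^2}{r_j^2}.\tag{2}$$

For an index set $B\supseteq B_0$ and an affine map $T:Q\to\mathbb R^d$, define

$$\Phi_B(T)=\max_{j\in B}\frac{\|x_j-Ty_j\|^2}{r_j^2}+\frac1{2K}\sum_{j\in B_0}\frac{\|x_j-Ty_j\|^2}{r_j^2}.$$

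The inclusion map shows that $\min\Phi_B\le2$. The first term is convex and the second is a strictly convex quadratic. Hence the minimizer $T_B$ is unique, and

$$\Phi_B(T)\ge\Phi_B(T_B)+\frac1{2K}\sum_{j\in B_0}\frac{\|(T-T_B)y_j\|^2}{r_j^2}.\tag{3}$$

The range of $T_B$ lies in the affine hull of $\{x_j:j\in B\}$, because projecting onto that hull increases no term.

Start with $B=B_0$. If $\|x_i-T_By_i\|>3r_i$ for some $i$, let $B'=B\cup\{i\}$. Since $\|x_i-T_{B'}y_i\|\le\sqrt2\,r_i$, we get $\|(T_{B'}-T_B)y_i\|>\sqrt2\,r_i$. By (2), (3) and $\Phi_{B'}\ge\Phi_B$, the minimum rises by at least $1/K$. The process therefore stops after at most $2K$ additions, and the final set is as required. ■

## 3 Generalized Nearest Neighbor Search

### 3.1 Definition

As in the algorithm of [13], the target dimensionality $d'$ is a parameter. Until Section 3.5, "projection" means an orthogonal projection of rank $d'$. Fix $0\le\varepsilon\le1/4$ and $0<\tau\le1/10$.

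**Definition 3.1 (Criterion and Reading)** *A* **criterion** *is any function $C:\mathbb R^n\to\mathbb R$. A vector $v$ is a* **reading** *of $P$ at $q$ if*

$$|v_i-f_i(P,q)|\le\varepsilon f_i(P,q)+\tau\|x_i-q\|\quad\text{for all }i.$$

The criterion is fixed when the index is built. It may depend on the database and its labels in any way. One evaluation counts as one step.

**Definition 3.2 (Valid Answer)** *A pair $(P,j)$ is a* **valid answer** *to $q$ if $P$ has a reading $v$ at $q$ such that*

1. *$v_j=\min_iv_i$, and*
2. *every projection $P^*$ has a reading $v^*$ at $q$ with $C(v^*)\le C(v)$.*

Thus a valid answer solves (1) exactly for slightly perturbed distances, and no data point is exempt from the error bound. If passing from $f(P,q)$ to a reading never changes $C$ by more than $\omega$, then the true quality of a valid answer is within $2\omega$ of the optimum.

### 3.2 The Algorithm

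We solve the problem in advance at finitely many points $q'$ and transport the solution to $q$. Projections $P$ at $q$ and $P'$ at $q'$ are *partners* if

$$|f_i(P',q')-f_i(P,q)|\le\tfrac\varepsilon3f_i(P,q)+\tfrac\tau4\|x_i-q\|\quad\text{for all }i.\tag{4}$$

The point $q'$ *represents* $q$ if $\|x_i-q'\|\le2\|x_i-q\|$ for all $i$, and every projection at either point has a partner at the other.

A *candidate list* for $q'$ is a finite set of projections that contains, for every projection $P$, a member $\tilde P$ with

$$|f_i(\tilde P,q')-f_i(P,q')|\le\tfrac\varepsilon3f_i(P,q')+\tfrac\tau4\|x_i-q'\|\quad\text{for all }i.\tag{5}$$

A $\tau/4$-net of the projections in operator norm is always a candidate list. It has $(1/\tau)^{O(d^2)}$ members. The Appendix gives lists of polynomial size when $d'$ or $k$ is bounded.

```
build (D, C)
  for each possible representative q':
    P' := a candidate for q' maximizing C(f(P', q'))
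    j  := an index minimizing f_j(P', q')
    table[q'] := (P', j)

search (q)
  find a representative q' of q
  (P', j) := table[q']
  return (a partner of P' at q, j)
```

*Figure 1: The Index*

**Lemma 3.3** *If $q'$ represents $q$, the answer in Figure 1 is valid.*

**Proof:** By (4), $v=f(P',q')$ is a reading of the returned projection. Given $P^*$, take a partner at $q'$, and then a candidate $\tilde P$ for that partner. Let $g$, $g'$ and $v^*$ be the three distance vectors, and put $t_i=\tau\|x_i-q\|$. By (4), $g'_i\le2g_i+t_i/4$. Adding (4) and (5) gives

$$|v_i^*-g_i|\le\tfrac\varepsilon3g_i+\tfrac14t_i+\tfrac\varepsilon3g_i'+\tfrac12t_i\le\varepsilon g_i+t_i .$$

So $v^*$ is a reading of $P^*$, and $C(v^*)\le C(v)$ by the choice of $P'$. ■

### 3.3 Projections of Any Rank

**Theorem 3.4** *Let $\varepsilon=0$ and $\tau\ge1/n$. For every database, rank and criterion there is an index of size $O^*(n^{O(1/\tau^2)})$ that gives a valid answer with probability $0.9$ in time $(d\log(n\Delta)/\tau)^{O(1)}$. For fixed $\tau$ and $d'$, it can be built in time polynomial in $n$, $d$ and $\log\Delta$.*

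**Proof:** Apply Corollary 2.4 with $\eta=\tau/20$. Then $\|x_i-q'\|\le2\|x_i-q\|$. Moreover, $P=RP'R^T$ and $P'$ satisfy (4), because $f_i(P',q')=\|PR(x_i-q')\|$. Conjugation by $R$ is a bijection on the projections of rank $d'$. Hence $q'$ represents $q$, and Lemma 3.3 applies. For the construction time, see the Appendix. ■

Some restriction is necessary for fast construction. Let $n=d$ be even, $d'=n/2$ and $q=0$, and let $D$ be the standard basis. Let $C$ be the indicator of the readings of one secret coordinate projection. Different coordinate projections have disjoint sets of readings. A valid answer has $f_i>0.4$ on the secret coordinates and $f_i<0.3$ on the others, so it reveals the secret. Finding it takes $\Omega\big(\binom n{n/2}\big)$ evaluations of $C$.

### 3.4 Relative Error

When few directions are discarded, the additive error can be made polynomially small.

**Theorem 3.5** *Let $\varepsilon\ge1/n$. For every database and criterion there is an index for kernel dimension $k$ of size $O^*(n^{O(k/\varepsilon^2)}\tau^{-O(k)})$ that gives a valid answer with probability $0.9$ in time $(d\log(n\Delta/\tau)/\varepsilon)^{O(1)}$. For fixed $k$ and $\varepsilon$, it can be built in time polynomial in $n$, $d$, $\log\Delta$ and $1/\tau$.*

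**Proof:** Put $b=4(k+1)$, $\eta=\varepsilon/600$ and $\theta=\tau/32$. A *data flat* is the affine hull of at most $b$ data points. A vector is *sparse* if it is parallel to the affine hull of at most $2b$ data points.

The sparse vectors form a union of at most $n^{2b}$ subspaces. Let $U$ be the union of $1/2$-nets of their unit spheres, so that $|U|\le(5n)^{2b}$. Build the structure of Theorem 2.2 for $U$. By the usual net argument, its output satisfies $\|(R-I)z\|\le2\eta\|z\|$ for every sparse $z$.

For every $x\in D$, every power of two $s\in[1,\Delta]$ and every data flat, take a $\theta s$-net of the part of the flat within distance $4s$ of $x$. Call the net points *anchors*. There are $O(n^{b+1}(9/\theta)^b\log\Delta)$ of them. Build the structure of Theorem 2.1 for the anchors, and also for $D$.

*Finding the representative.* Let $\rho=\operatorname{dist}(q,D)$, and let $r\le\rho$ be the distance from $q$ to the nearest data flat. Take $s\le\rho<2s$. The closest point of that flat is within $4s$ of the nearest data point, so some anchor is within $r+\theta\rho$ of $q$. The query finds an estimate $\tilde\rho\in[\rho,2\rho]$ and an anchor $a$ with

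$$h=\|q-a\|\le2r+2\theta\rho.$$

If $h\le4\theta\tilde\rho$, then $h\le\tau\rho/4$. In this case $q'=a$ represents $q$, and each projection is its own partner.

Otherwise $h>4\theta\rho$, and therefore $h<4r$. Move the origin to $a$ and write $q=he$. Round $h$ down to a power $h'$ of $1+\eta$, obtain $e'$ and $R$ from Theorem 2.2, and put $q'=h'e'$. Since $4\theta<h\le3\Delta$, the number of possible triples $(a,h',e')$ is within the claimed size. The matrix $A_0=R+(h/h'-1)ee'^T$ satisfies

$$A_0q'=q,\qquad\|A_0-R\|\le\eta,\qquad\|(A_0-I)z\|\le3\eta\|z\|\ \text{ for sparse }z.$$

*Fixing a data flat.* Let $F$ be any data flat. We correct $A_0$ so that it fixes $F$ pointwise. Let $y$ be the point of $F$ closest to $q'$, let $\nu=q'-y$, and let $\Pi$ be the orthogonal projection onto the direction space of $F$. The vector $y$ is sparse, because the origin lies on a data flat. Hence

$$h/4<r\le\|q-y\|\le\|A_0\nu\|+\|(A_0-I)y\|\le(1+\eta)\|\nu\|+3\eta(h+\|\nu\|).$$

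This gives $\|\nu\|\ge h/5$, and so $\|y\|\le6\|\nu\|$. Define the affine map

$$A_F(x)=A_0x+(I-A_0)\left[\Pi(x-y)+\Big(1-\frac{\langle x-y,\nu\rangle}{\|\nu\|^2}\Big)y\right].$$

The bracket equals $x$ on $F$ and vanishes at $q'$. Thus $A_F$ fixes $F$ and maps $q'$ to $q$. The linear part of the correction has norm at most $3\eta(1+\|y\|/\|\nu\|)\le21\eta$. Consequently $A_F$ changes all distances by a factor in $[1-22\eta,1+22\eta]$, and in particular it is invertible. The vector to $x_i$ from its closest point on $F$ is sparse, so

$$\|A_F(x_i)-x_i\|\le24\eta\operatorname{dist}(x_i,F).$$

*Partners.* Let $Q'$ be a $k$-flat through $q'$, and let $Q=A_F(Q')$. Write $g'_i$ and $g_i$ for the distances from $x_i$ to these flats. The preceding bounds give

$$|g_i-g_i'|\le22\eta g_i'+24\eta\operatorname{dist}(x_i,F).$$

If $F$ is the affine hull of a support of either flat, the right side is at most $94\eta\max\{g_i,g'_i\}$. This forces $g_i'\le2g_i$, and hence $|g_i-g_i'|\le\varepsilon g_i/3$.

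Given $Q'$, we choose $F$ from a support of $Q'$ and apply $A_F$. Given $Q$, we choose $F$ from a support of $Q$ and apply $A_F^{-1}$. By Theorem 2.5 this yields partners in both directions. Taking $F=\{x_i\}$ shows that $\|x_i-q'\|\le2\|x_i-q\|$. Thus $q'$ represents $q$.

With each table entry $P'$ we also store a support of $q'+\ker P'$, found by exhaustive search. The query can then compute the partner in time $d^{O(1)}$, and Lemma 3.3 applies. The Appendix supplies the candidate lists for polynomial construction time. ■

**Corollary 3.6** *For fixed $\varepsilon>0$ and $\tau\ge1/n$, an index of size $O^*(n^{O(\min\{k,1/\tau^2\})})$ gives a valid answer with probability $0.9$ in time $(d\log(n\Delta))^{O(1)}$.*

**Proof:** If $1/\tau^2\le k$, use Theorem 3.4 and note that $1/\tau\le\sqrt d$. Otherwise use Theorem 3.5. ■

### 3.5 Axes-Parallel Projections

Now let data and queries lie in $[0,1]^d$, and fix $p>0$. A projection is a set $S$ of exactly $d'=\gamma d$ dimensions, and

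$$f_i(S,q)=\frac1{d'}\sum_{j\in S}|x_{ij}-q_j|^p .$$

A reading is a vector that differs from $f(S,q)$ by at most $\tau$ in every entry. Definition 3.2 is unchanged.

**Theorem 3.7** *For every database in $[0,1]^d$ and every criterion there is an index with size and construction time $d^{O(1)}n^{O((\gamma\tau)^{-4}\log(1/\tau))}$ that gives a valid answer with probability $0.9$ in time $O(d/(\gamma\tau)^2)$.*

Rotations are no longer available. Instead, we describe a set of dimensions by a rule that consults only a few data points. The rule comes from the boosting argument of Trevisan, Tulsiani and Vadhan [17]. Extending a solution from a sample follows Goldreich, Goldwasser and Ron [8].

**Proof:** Round each coordinate of $q$ to a grid of $(1/\tau)^{O(1)}$ values, so that no term $|x_{ij}-q_j|^p$ changes by more than $\tau/2$. It suffices to achieve error $\tau/2$ for grid queries. Put $a_{ij}=|x_{ij}-q_j|^p$, $a_{0j}=1$, $\delta=\gamma\tau/12$ and $T=\lceil\delta^{-2}\rceil$. For $w\in[0,1]^d$ define

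$$\mu_i(w)=\frac1d\sum_jw_ja_{ij}\qquad(0\le i\le n).$$

A *rule* is a sequence of at most $T$ pairs $(i,\pm)$. It produces a vector $w$ as follows. Start at $w=0$. For each pair, add $\pm\delta a_{ij}$ to every $w_j$ and clip to $[0,1]$. There are at most $(2n+3)^T$ rules, and $w_j$ depends on the query only through $q_j$.

Every set $S$ has a rule with $|\mu_i(w)-\mu_i(1_S)|\le\delta$ for all $i$. Indeed, if some $i$ violates this, append it with the appropriate sign. The quantity $\|w-1_S\|^2/d$, initially at most one, then falls by more than $2\delta^2-\delta^2$.

Sample $m=O(\delta^{-4}\log n)$ dimensions independently, with a sufficiently large constant. If $d<m$, we simply tabulate the optimum for every grid query, within the stated bounds. So assume $d\ge m$.

Let $\hat\mu_i$ be the average over the sample. By Hoeffding's inequality, with probability $0.99$ we have $|\hat\mu_i-\mu_i|\le\delta$ for all rules and all $i$. The table has one entry for each assignment of grid values to the sampled dimensions. Among the rules with $|\hat\mu_0-\gamma|\le2\delta$, the entry stores one that maximizes $C(v)$, where $v=(\hat\mu_1,\dots,\hat\mu_n)/\gamma$. It also stores an index minimizing $v_i$.

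The rule of any competing set $S^*$ takes part in this maximization, and its vector is within $2\delta/\gamma$ of $f(S^*,q)$. It remains to produce a set whose distance vector is close to the stored $v$.

The query evaluates the stored rule on all dimensions, in time $O(dT)$, and selects each dimension $j$ independently with probability $w_j$. Since $d\ge m$, with probability $0.99$ the selected set $S_0$ satisfies $|\mu_i(1_{S_0})-\mu_i(w)|\le\delta$ for all $i$. Its size is then within $4\delta d$ of $d'$. Add or remove dimensions to obtain $S$ with $|S|=d'$. Now $|\mu_i(1_S)-\hat\mu_i|\le6\delta$, so $|f_i(S,q)-v_i|\le\tau/2$. ■

## 4 Lower Bounds

A *black-box index* for a database $D$ turns each criterion $C$ into a bit string of a given length. Its query algorithm knows $D$, may read the whole string, may compute without limit, and may evaluate $C$ a bounded number of times. It must answer each query validly with probability $0.9$.

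Our indexes fit this model with no evaluations at query time. The only information about $C$ that they hold is one choice from a finite list per table entry.

**Lemma 4.1** *Let $\Sigma$ and $\Gamma$ be finite sets with $|\Gamma|\ge2^{10}$. Suppose there are queries $q_\sigma$ and projections $P_{\sigma,y}$, for $\sigma\in\Sigma$ and $y\in\Gamma$, with this property: if a projection $P$ at $q_{\sigma'}$ shares a reading with $P_{\sigma,y}$ at $q_\sigma$, then $\sigma'=\sigma$, and $P$ and $\sigma$ determine $y$. Then a black-box index with at most $\sqrt{|\Gamma|}$ evaluations per query needs at least $|\Sigma|$ bits.*

**Proof:** Let $G_{\sigma,y}$ be the set of readings of $P_{\sigma,y}$ at $q_\sigma$. By hypothesis these sets are disjoint. Choose $Y:\Sigma\to\Gamma$ uniformly at random, and let $C$ be the indicator of $\bigcup_\sigma G_{\sigma,Y(\sigma)}$. A valid answer to $q_\sigma$ has a reading of value one, so it determines $Y(\sigma)$.

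Run all the queries in order, and put $t=\sqrt{|\Gamma|}$. An evaluation of $C$ either is known to give zero or tests one equation $Y(\sigma)=y$. Record the positions of those evaluations that are the first successful test for their $\sigma$. There are at most $|\Sigma|$ such positions among at most $t|\Sigma|$, so the record takes at most $|\Sigma|\log_2(et)$ bits. Together with the index and the random coins, it determines all replies and all answers.

If the index has $L$ bits, Fano's inequality and the independence of the $Y(\sigma)$ give

$$L+|\Sigma|\log_2(et)\ge|\Sigma|\,(0.9\log_2|\Gamma|-1).$$

Hence $L\ge|\Sigma|$. ■

**Theorem 4.2** *There is a constant $c>0$ such that the following holds for all large $n$. Let $0\le\varepsilon\le1/4$, $\tau\le10^{-3}$, $2\le k<d$ and $\mu=\min\{k,1/\tau^2\}$. Assume $\mu\le n^{1/4}$ and $d\ge\mu\log_2n$. Then there is a database of at most $n$ points in $\mathbb R^d$ for which every black-box index for orthogonal projections with kernel dimension $k$, making at most $n^c$ evaluations per query, needs $n^{c\mu}$ bits. This holds already for $\Delta=2$.*

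**Proof:** Put $s=\lfloor\min\{k/2,\,10^{-6}\tau^{-2}\}\rfloor$ and $m=\lfloor\frac12\log_5n\rfloor$. Then $s=\Theta(\mu)$ and $\tau\sqrt s\le10^{-3}$.

A random choice gives a set $\Gamma$ of $n^{\Omega(1)}$, and at most $\sqrt n$, unit vectors in $\mathbb R^m$ with pairwise inner products at most $1/10$ in absolute value. A greedy choice gives a set $\Sigma\subset\Gamma^s$ of at least $2^{-s}|\Gamma|^{s/10}=n^{\Omega(s)}$ words, any two of which agree in at most $s/10$ places. Thus

$$\frac1s\sum_{\ell=1}^s|\langle\sigma_\ell,\sigma'_\ell\rangle|\le\frac15\qquad(\sigma\ne\sigma').\tag{6}$$

Take $s+1$ orthogonal copies of $\mathbb R^m$, numbered $0,\dots,s$, and write $u^{(\ell)}$ for the $\ell$-th copy of $u$. The database contains the origin, all copies of $\Gamma$, and at most $(s+1)\sqrt n$ further unit vectors specified below. Define the unit vector

$$z_\sigma=s^{-1/2}\sum_{\ell=1}^s\sigma_\ell^{(\ell)}.$$

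In both cases below, $P_{\sigma,y}q_\sigma=0$, $1\le\operatorname{dist}(q_\sigma,D)\le2$, and every data point is within distance $3$ of $q_\sigma$. Suppose $P$ at $q_{\sigma'}$ shares a reading with $P^*=P_{\sigma,y}$ at $q_\sigma$. The entry of the origin gives $\|Pq_{\sigma'}\|\le8\tau$. The other entries then give

$$\tfrac35\|P^*x\|-16\tau\le\|Px\|\le\tfrac53\|P^*x\|+16\tau\qquad(x\in D).\tag{7}$$

*Case $k\ge(s+1)m$.* Add a unit data point $e_0$ orthogonal to all copies, and put $q_\sigma=e_0+z_\sigma$. The range of $P_{\sigma,y}$ is spanned by $e_0-z_\sigma+y^{(0)}$ and by $d-k-1$ directions orthogonal to $e_0$ and to all copies.

By (7), $\|Pe_0\|\ge0.33$. If $\sigma'\ne\sigma$, then (6), (7) and the triangle inequality give

$$\|Pz_{\sigma'}\|\le\frac1{3\sqrt3}+16\tau\sqrt s<0.21 .$$

This contradicts $\|Pq_{\sigma'}\|\le8\tau$. Also, (7) gives $\|Py^{(0)}\|\ge0.33$, while $\|Pu^{(0)}\|<0.12$ for every other $u\in\Gamma$. So $P$ determines $y$.

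*Case $k<(s+1)m$.* Take a subspace $Z$ of dimension $k-s-1$ orthogonal to all copies. There is room for it, since $2(s+1)m\le d$. Split $Z$ into at most $s+1$ orthogonal pieces of dimension at most $m$. Add to the database a $1/2$-net of the unit sphere of each piece, with at most $5^m\le\sqrt n$ points. Put $q_\sigma=2z_\sigma$, and let the kernel of $P_{\sigma,y}$ be

$$V=Z\oplus\operatorname{span}\big(y^{(0)},\sigma_1^{(1)},\dots,\sigma_s^{(s)}\big).$$

By (7), $V$ is an orthogonal sum of at most $4s$ subspaces on each of which $P$ has norm at most $32\tau$. So $P$ has norm at most $64\tau\sqrt s<0.1$ on $V$. Since $\dim V=\dim\ker P$, this norm is the sine of their largest principal angle and equals $\|P-P^*\|$.

If $\sigma'\ne\sigma$, then (6) gives $\|P^*z_{\sigma'}\|^2\ge4/5$. Hence $\|Pq_{\sigma'}\|>1$, again a contradiction. Finally, $\|Py^{(0)}\|\le16\tau$, while $\|Pu^{(0)}\|>1/2$ for every other $u\in\Gamma$.

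In both cases Lemma 4.1 applies. ■

The same lemma shows that the exponent in Theorem 3.7 has to grow as $\gamma$ decreases.

**Theorem 4.3** *There are constants $c,c'>0$ such that the following holds for all large $n$. Let $\tau\le1/100$, and let $\gamma\in[1/n,1/4]$ be a power of $1/2$. Let $d'=\gamma d$ be an integer with $d'\ge c'\log(1/\gamma)\log n$. Then there is a database of $n$ points in $\{0,1\}^d$ for which every black-box index for axes-parallel projections, making at most $n^c$ evaluations per query, needs $n^{c\log(1/\gamma)}$ bits.*

**Proof:** Write $\gamma=2^{-s-1}$. Take the origin and $n-1$ random binary vectors. For a set $I$ of the random vectors, let $Z_I$ be the set of dimensions on which all of them vanish. By Chernoff's bound, we can fix the vectors so that $|Z_I|$ is within one percent of $2^{-|I|}d$ whenever $|I|\le s+2$.

Let $\Gamma$ consist of half of the random vectors, and let $\Sigma$ consist of the $s$-subsets of the rest. For $I\in\Sigma$, let $q_I$ be zero on $Z_I$ and one elsewhere. Let $S_{I,y}$ be a set of $d'$ dimensions, at least $99\%$ of which lie in $Z_{I\cup\{y\}}$.

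Suppose $S$ at $q_J$ shares a reading with $S_{I,y}$ at $q_I$. Then the origin, $y$, and every point of $I$ each differ from $q_J$ on at most $3\%$ of $S$. Suppose some random vector $x\notin J\cup\{y\}$ also differs from $q_J$ on at most $3\%$ of $S$. Then $Z_{J\cup\{x,y\}}$ contains $0.91d'$ dimensions, although its size is at most $0.51d'$. So there is no such $x$. It follows that $I=J$, and that $y$ is the only member of $\Gamma$ this close to $q_J$ on $S$. Apply Lemma 4.1 with $|\Sigma|=n^{\Omega(s)}$. ■

## 5 Conclusion

The selection of a projection by a distance-based quality criterion can be moved entirely into the index, at the price of a small perturbation of the distances. For orthogonal projections, black-box criteria and fixed relative error, the optimal size exponent is $\Theta(\min\{k,1/\tau^2\})$ for $\tau\ge1/n$ in the range of Theorem 4.2. For axes-parallel projections and fixed additive error, polynomial size suffices when a constant fraction of the dimensions is kept, and it does not suffice in general.

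We have not determined the axes-parallel exponent, since Theorems 3.7 and 4.3 are far apart in their dependence on $\gamma$. Our lower bounds also use specially constructed criteria. A particular criterion, such as the two-peak score of [13], may admit a much smaller index.

## References

[1] Andoni A., Indyk P., Krauthgamer R., Nguyen H. L. Approximate Line Nearest Neighbor in High Dimensions. *Proc. SODA*, 2009.

[2] Bădoiu M., Clarkson K. L. Smaller Core-Sets for Balls. *Proc. SODA*, 2003.

[3] Beyer K., Goldstein J., Ramakrishnan R., Shaft U. When Is "Nearest Neighbor" Meaningful? *Proc. ICDT*, 1999.

[4] Bhaskara A., Mahabadi S., Vakilian A. Tight Bounds for Volumetric Spanners and Applications. *Proc. NeurIPS*, 2023.

[5] Charikar M. Similarity Estimation Techniques from Rounding Algorithms. *Proc. STOC*, 2002.

[6] Cheng Y., Cheung H. Y., Dughmi S., Emamjomeh-Zadeh E., Han L., Teng S.-H. Mixture Selection, Mechanism Design, and Signaling. *Proc. FOCS*, 2015.

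[7] DeVore R. A., Temlyakov V. N. Some Remarks on Greedy Algorithms. *Advances in Computational Mathematics* 5, 1996.

[8] Goldreich O., Goldwasser S., Ron D. Property Testing and Its Connection to Learning and Approximation. *Journal of the ACM* 45, 1998.

[9] Har-Peled S., Indyk P., Mahabadi S. Approximate Sparse Linear Regression. *Proc. ICALP*, 2018. arXiv:1609.08739.

[10] Har-Peled S., Indyk P., Motwani R. Approximate Nearest Neighbor: Towards Removing the Curse of Dimensionality. *Theory of Computing* 8, 2012.

[11] Har-Peled S., Mahabadi S. Proximity in the Age of Distraction: Robust Approximate Nearest Neighbor Search. *Proc. SODA*, 2017.

[12] Har-Peled S., Varadarajan K. High-Dimensional Shape Fitting in Linear Time. *Discrete & Computational Geometry* 32, 2004.

[13] Hinneburg A., Aggarwal C. C., Keim D. A. What Is the Nearest Neighbor in High Dimensional Spaces? *Proc. VLDB*, 2000. Also IBM Research Report RC 21740.

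[14] Kushilevitz E., Ostrovsky R., Rabani Y. Efficient Search for Approximate Nearest Neighbor in High Dimensional Spaces. *SIAM Journal on Computing* 30, 2000.

[15] Mulzer W., Nguyen H. L., Seiferth P., Stein Y. Approximate k-flat Nearest Neighbor Search. *Proc. STOC*, 2015. arXiv:1411.1519.

[16] Procopiuc C. M., Jones M., Agarwal P. K., Murali T. M. A Monte Carlo Algorithm for Fast Projective Clustering. *Proc. SIGMOD*, 2002.

[17] Trevisan L., Tulsiani M., Vadhan S. Regularity, Boosting, and Efficiently Simulating Every High-Entropy Distribution. *Proc. CCC*, 2009.

## Appendix: Candidate Lists of Polynomial Size

**Lemma A.1** *Fix $k$ and $0<\delta<1$. Given at most $n$ unit vectors $u_i$ in a subspace $H$ of $\mathbb R^d$, one can list in polynomial time linear isometries $\mathbb R^k\to H$ with the following property. For every linear isometry $M:\mathbb R^k\to H$, some listed $M'$ has $\|(M-M')^Tu_i\|\le\delta$ for all $i$.*

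**Proof:** If $\dim H$ is at most a large constant times $k\delta^{-2}\log n$, a $\delta$-net of all isometries has polynomial size. So assume that $\dim H$ is larger. Write $\Pi_W$ for the orthogonal projection onto $W$.

For each subspace $W$ spanned by at most $9k/\delta^2$ of the $u_i$, choose a $k$-dimensional subspace $G_W\subset H\cap W^\perp$ with $\|\Pi_{G_W}u_i\|\le\delta/3$ for all $i$. A random subspace works with probability at least $1/2$. List a $\delta/3$-net of the isometries into $W\oplus G_W$.

Given $M$, start with $W=\{0\}$. While some $i$ has $\|M^T\Pi_{W^\perp}u_i\|>\delta/3$, add $u_i$ to $W$. Each step lowers the squared Frobenius norm of $\Pi_{W^\perp}M$, initially $k$, by more than $\delta^2/9$. So the final $W$ is among those considered.

Keep the component $\Pi_WM$, and move the range of $\Pi_{W^\perp}M$ isometrically into $G_W$. The result $M''$ is an isometry with $\|(M-M'')^Tu_i\|\le2\delta/3$. Take the closest net point. ■

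**Lists for Theorem 3.4.** A projection of rank $d'$ has the form $MM^T$ for an isometry $M$, and $f_i=\|M^T(x_i-q')\|$. Apply Lemma A.1 to the normalized nonzero vectors $x_i-q'$, with $d'$ in place of $k$ and $\delta=\tau/4$. This gives (5).

**Lists for Theorem 3.5.** Move the origin to $q'$ and put $\delta=\varepsilon/72$. For every set $B$ of at most $4(k+1)$ data points, let $F=\operatorname{span}B$ and $z_i=\Pi_{F^\perp}x_i$. For every $k'\le k$, apply Lemma A.1 with dimension $k'$ to the normalized nonzero $z_i$ in $H=F^\perp$. For each resulting $M'$, list a $\tau/4$-net of the projections whose $k$-dimensional kernel lies in $F\oplus\operatorname{range}M'$. Each net has $(1/\tau)^{O(k^2)}$ members.

To verify (5), let $V=\ker P$ and $g_i=\operatorname{dist}(x_i,V)$. Take $B$ to be a support of $V$, so that $\|z_i\|\le3g_i$. Let $M$ be an isometry onto $\Pi_{F^\perp}V$, and let $M'$ be its listed approximation.

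Write $v\in V$ as $v=v_F+M\xi$ with $v_F\in F$, and put $v'=v_F+M'\xi$. The vectors $v'$ form a $k$-dimensional subspace $V'$ of $F\oplus\operatorname{range}M'$. We have

$$\big|\,\|x_i-v'\|^2-\|x_i-v\|^2\big|=2|\langle z_i,(M-M')\xi\rangle|\le2\delta\|z_i\|\,\|\xi\|$$

and

$$\|\xi\|\le\|z_i\|+\min\{\|x_i-v\|,\|x_i-v'\|\}.$$

Let $g_i'=\operatorname{dist}(x_i,V')$, and choose $v$ so that the smaller of $g_i$ and $g_i'$ is attained. Then $\|\xi\|\le4g_i$, and so $|g_i'^2-g_i^2|\le24\delta g_i^2$. Hence $|g'_i-g_i|\le\varepsilon g_i/3$. Passing from $V'$ to the net changes the distance by at most $\frac\tau4\|x_i-q'\|$, which proves (5). ■
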